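# The Price of Not Knowing the Language Model in One-Shot Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for a large language model (LLM) is usually detected without access to the model. This paper determines what that restriction costs in the one-shot setting of Tsur et al. [1], where the secret side information takes $k$ values and further randomness is public. The benchmark is the best scheme whose detector knows the next-token distribution. Its value is NP-hard to compute, but we bound it sharply by the Gini index and find its concave envelope. We then give one model-agnostic detector that keeps at least **half** of the benchmark's advantage over guessing, for every distribution, vocabulary and $k$, without changing the token distribution. The guarantee extends to every perception level, up to a term exponentially small in the vocabulary size. For large vocabularies, the constant $1/2$ is optimal when $k$ is even, and optimal up to a factor $k^2/(k^2-1)$ when $k$ is odd. In contrast, the correlated channel watermark of [1] guarantees a fraction of about $2/k$. The proof rests on a sharp inequality for Kuiper's statistic of weighted random points on a circle.

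## 1 Introduction

An LLM writes text by repeatedly drawing a token $X$ from a distribution $Q$ determined by the preceding text. A watermark makes this draw depend on secret side information $S$, so that a holder of $S$ can later recognize the output [2, 3]. A token-level scheme has two parts:

1. *Generation:* given $Q$, choose a joint law for $(X,S)$ and sample $X$ given $S$.
2. *Detection:* test whether an observed token depends on $S$.

The generator always knows $Q$. The detector normally does not, since it has neither the prompt nor the model.

Tsur et al. [1] study both kinds of detector. When the detector knows $Q$, they reduce the design to a non-convex maximization of TV-information, which they solve numerically. When it does not, they propose the correlated channel (CC) watermark and compute its worst-case detection rate under a min-entropy constraint. In their experiment with a uniform source and binary side information, CC reaches the informed optimum. This leaves open how the two problems compare in general.

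### 1.1 Main Contributions

We measure a scheme by its *advantage* $2R_d-1$, where $R_d$ is the probability of a correct decision. We compare informed and agnostic detectors on each distribution separately, with the same side information.

We begin with the informed optimum. Theorem 1 places it between $(1-1/k)G(Q)$ and $G(Q)$, where $G(Q)=1-\sum_x Q(x)^2$, and both bounds are attained. The theorem also identifies its concave envelope. This reduces every comparison with the optimum to finitely many distributions on which the optimum is explicit.

Our main result is Theorem 2. We keep the public random labels of CC, place them on a cycle, and accept when the side information falls in the half of the cycle that starts at the token's label. This *half-circle* (HC) watermark keeps half of the informed advantage on every distribution. Theorem 3 is the converse, and Proposition 1 gives the exact fraction guaranteed by CC. Finally, Proposition 2 shows that with unlimited side information and $\|Q\|_\infty\le 1/t$, the constant rises to $t^{-1/(t-1)}$.

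**Related Work.** SimplexWater [4] maximizes the worst-case advantage over $\|Q\|_\infty\le\lambda$ for $\lambda\ge1/2$. It uses $2(m-1)$ side-information values for $m$ tokens. The upper bound in [4] is a Plotkin argument, which our converse reuses.

Huang et al. [5] find the minimax *additive* loss in Type-II error of model-agnostic watermarks with unrestricted keys. He et al. [6] give Neyman–Pearson limits for fixed and optimized common randomness, and quantify the gap for a fixed deterministic detector. Lattimore [7] proves problem-dependent near-optimality of a Gumbel detector among model-agnostic schemes. Placing tokens and keys on a circle and coupling them by optimal transport is the design of ArcMark [8], which is analyzed there for multi-bit capacity. The quantity $G(Q)$ is the expected watermark potential of [3].

To our knowledge, none of these works asks: *with a given amount of side information, what fraction of the informed optimum can a single detector secure on every distribution at once?*

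## 2 One-Shot Watermarking with an Informed Detector

This section sets up the comparison and analyzes its benchmark. All proofs are in Appendix A.

### 2.1 Problem Setting

We follow [1]. The vocabulary is $\mathcal X=[1:m]$ with $m\ge2$, and $Q=(q_x)$ is the next-token distribution. Alice, the watermarker, and Bob, the detector, share $S\sim P_S=\mathsf{Unif}(\mathbb Z_k)$ with $k\ge2$. Everyone sees public randomness $B$, independent of $S$. The distribution $Q$ is fixed before $B$ is drawn.

For each value $b$ of $B$, Alice chooses a law $\pi_b$ on $\mathcal X\times\mathbb Z_k$ with second marginal $P_S$. Its first marginal is denoted $\bar Q_b$. According to a fair coin, she sends either a sample from $Q$ or a sample from $\pi_B(\cdot\mid S)$.

Bob declares token $x$ watermarked with probability $g(x,S,B)\in[0,1]$. By a *detector* we mean $g$ together with the law of $B$. Charlie, an observer, knows $Q$ and sees the token and $B$, but not $S$. Bob's detection probability and Charlie's optimal perception probability are

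$$R_d=\frac12+\frac12\,\mathbb E\sum_{x,s}g(x,s,B)\Big(\pi_B(x,s)-\frac{q_x}{k}\Big),\qquad R_p=\frac12+\frac12\,\mathbb E\,\mathsf{TV}(\bar Q_B,Q).$$

### 2.2 A Competitive Perspective

**Definition 1 (Advantage and competitive ratio).** Let $\Delta_g(Q,\delta)$ be the largest value of $2R_d-1$ that Alice can reach with detector $g$, subject to $2R_p-1\le\delta$. The *informed optimum* is

$$\Delta^\star(Q,\delta)=\sup_g\Delta_g(Q,\delta).$$

We omit $\delta$ when it is zero. The *competitive ratio* of $g$ is

$$\rho(g)=\inf_Q\frac{\Delta_g(Q)}{\Delta^\star(Q)},$$

where $Q$ ranges over all distributions other than point masses.

Thus the benchmark may choose its detector after seeing $Q$, while $g$ may not. Since $g$ can be any $[0,1]$-valued function, $\Delta_g$ is also the detection gap of [4] for an arbitrary bounded score, normalized by its range.

**Remark 1 (Equal priors).** With unequal priors no such guarantee is possible. If $Q$ is a point mass, then at zero perception the two hypotheses coincide. Any fixed detector other than the best constant guess is then strictly worse than that guess on some point mass.

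### 2.3 Characterizing the Informed Optimum

At zero perception the benchmark is the maximal TV-information of [1]:

$$\Delta^\star(Q)=\max_\pi \mathsf{TV}(\pi,QP_S)=1-\min_\pi\sum_{x,s}\min\Big\{\pi(x,s),\frac{q_x}{k}\Big\},\tag{1}$$

where $\pi$ ranges over the couplings of $Q$ and $P_S$.

**Remark 2 (Hardness).** In (1), token $x$ contributes at least $q_x/k$ to the sum, with equality exactly when all its mass is coupled to one value of $S$. Hence $\Delta^\star(Q)=1-1/k$ if and only if the tokens split into $k$ groups of equal mass. For $k=2$ this is the Partition problem, so computing $\Delta^\star$ is NP-hard. Minimum-entropy coupling is hard for the same reason [9].

Call $Q$ a *$k$-type* if every $q_x$ is a multiple of $1/k$. Let $\phi_k$ be the piecewise linear function that agrees with $q(1-q)$ at $q=0,\frac1k,\dots,1$. Define

$$G(Q)=\sum_x q_x(1-q_x),\qquad G_k(Q)=\sum_x\phi_k(q_x).$$

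**Theorem 1 (Informed optimum).** *For every $Q$,*

$$\Big(1-\frac1k\Big)G(Q)\;\le\;\Delta^\star(Q)\;\le\;G_k(Q)\;\le\;\min\Big\{G(Q),\,1-\frac1k\Big\}.$$

*The first inequality is an equality when $Q$ is uniform on $t$ tokens with $\gcd(t,k)=1$. On $k$-types, $\Delta^\star=G$. The function $G_k$ is the least concave majorant of $\Delta^\star$.*

The advantage of a fixed detector is concave in $Q$, although $\Delta^\star$ is not. Competing with $\Delta^\star$ is therefore the same as competing with its envelope.

**Corollary 1.** *For every detector $g$, the ratio $\rho(g)$ is the minimum of $\Delta_g(Q)/G(Q)$ over the $k$-types that are not point masses. Moreover, $\Delta_g(Q)\ge\rho(g)\,G_k(Q)$ for all $Q$.*

## 3 A Model-Agnostic Watermarking Scheme

CC gives each token a public label $B_x\in\mathbb Z_k$ and accepts when $S=B_x$. If only two tokens have positive probability, Alice can then pass the test for at most two of the $k$ values of $S$. We widen the test so that each token is accepted for about half of the values.

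### 3.1 Randomized Arcs – The Half-Circle Watermark

Throughout, let $d=\lfloor k/2\rfloor$.

> **Algorithm 1: Half-Circle Watermark (HC)**
>
> **Input:** side information $S$ and public i.i.d. uniform labels $B_1,\dots,B_m\in\mathbb Z_k$.
>
> **Alice** (when watermarking):
> 1. Compute the label distribution $P_Y(y)=\sum_{x:B_x=y}q_x$.
> 2. Find a coupling $P_{Y,S}$ of $P_Y$ and $P_S$ that maximizes $\Pr[(S-Y)\bmod k<d]$.
> 3. Draw $Y\sim P_{Y|S}$. Then draw $X$ from $Q$ conditioned on $B_X=Y$.
>
> **Bob:** declare the token watermarked if $(S-B_X)\bmod k<d$.

Step 2 is a maximum-flow problem on a $k\times k$ bipartite graph, whatever the vocabulary size. The token has law $Q$ for every realization of the labels, so the scheme has zero perception. Any token independent of $S$ is accepted with probability exactly $d/k$. For $k\le3$, HC coincides with CC under i.i.d. labels.

### 3.2 Theoretical Analysis of the HC Scheme

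**Theorem 2 (Half of the informed advantage).** *For all $m,k\ge2$ and every $Q$,*

$$\Delta_{\mathsf{HC}}(Q)\;\ge\;\tfrac12\,G_k(Q)\;\ge\;\tfrac12\,\Delta^\star(Q).$$

*For every perception level $\delta\ge0$, the same detector satisfies*

$$\Delta_{\mathsf{HC}}(Q,\delta)\;\ge\;\Big(\tfrac12-\big(\tfrac23\big)^m\Big)\Delta^\star(Q,\delta).$$

The difficulty is that $k$ is finite. An informed detector can give the likely tokens disjoint sets of keys. An agnostic one has few sets to choose from, so the likely tokens collide and crowd each other. We show that, on $k$-types, the loss from crowding is controlled by one quantity that does not involve $k$.

Place mass $q_x$ at a point $U_x$, where the $U_x$ are independent and uniform on a circle of length one. For a closed arc $J$, let $Q(J)$ be its mass and $|J|$ its length. The weighted version of Kuiper's statistic [10] is

$$V=\max_J\,\{Q(J)-|J|\}.$$

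**Lemma 1 (Weighted Kuiper inequality).** *For every $Q$,*

$$\mathbb E\Big(V-\frac12\Big)_+\;\le\;\frac12\sum_x q_x^2 .$$

*Equality holds whenever $Q$ is supported on at most two tokens.*

### 3.3 Optimizing the Detector

No other choice of test or public randomness improves the constant by more than the following margins.

**Theorem 3 (Converse).** *Every detector $g$ satisfies*

$$\rho(g)\le\frac{m}{2(m-1)}\quad(k\text{ even}),\qquad \rho(g)\le\frac{m}{2(m-1)}\cdot\frac{k^2}{k^2-1}\quad(k\text{ odd}).$$

In particular, when the side information is any number of uniform bits, the optimal ratio tends to exactly $1/2$ as the vocabulary grows. The distributions used in the converse are relabelings of one another. The bound therefore holds even if Bob is told the sorted probabilities, and hence the entropy.

Partition tests fall short of this ratio once $k\ge4$ and the vocabulary is large.

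**Proposition 1 (Ratio of CC).** *With i.i.d. uniform labels,*

$$\rho(\mathsf{CC})=\frac{k-1}{2\lfloor k^2/4\rfloor}.$$

*No other label distribution, including the balanced one of [1], improves this by more than a factor $m/(m-1)$.*

A min-entropy guarantee recovers part of the loss. We quantify this for unlimited side information.

**Proposition 2 (Min-entropy constraint).** *Let $S$ be uniform on $[0,1]$, and let $t$ be an integer with $2\le t\le m$. Then $\Delta^\star=G$, and the best competitive ratio over the class $\|Q\|_\infty\le1/t$ lies between $t^{-1/(t-1)}$ and $t^{-1/(t-1)}+t^2/(2m)$.*

## 4 Sequential Watermarking

Theorem 2 needs no assumption on $Q$, so it applies at every step of an autoregressive model. Run HC with fresh side information and labels at each of $n$ steps. Let $Q_i$ be the next-token distribution at step $i$, which may depend arbitrarily on the earlier tokens. Bob flags the text if the number of accepted tokens is at least $nd/k+\sqrt{(n/2)\ln(1/\alpha)}$.

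**Proposition 3.** *Let $\alpha,\beta\in(0,1)$. Given all the labels, the watermarked text has exactly the law of the LLM. A text that is independent of the side information, given the labels, is flagged with probability at most $\alpha$. For watermarked text,*

$$\Pr\Big[\text{not flagged, and }\ \sum_{i=1}^nG_k(Q_i)\ge\sqrt{2n}\Big(\sqrt{\ln\tfrac1\alpha}+\sqrt{\ln\tfrac1\beta}\Big)\Big]\le\beta .$$

The factor $1/2$ compares per-token advantages. We do not claim it against a sequence-level likelihood ratio test.

## 5 Numerical Examples

The table lists exact zero-perception advantages for $k=6$ and i.i.d. labels.

| $Q$ | Informed | HC | CC |
|---|---|---|---|
| $(\frac12,\frac12)$ | $1/2$ | $1/4$ | $5/36$ |
| $(\frac56,\frac16)$ | $5/18$ | $5/36$ | $5/36$ |
| $(\frac13,\frac13,\frac13)$ | $2/3$ | $13/36$ | $55/216$ |
| uniform, $m\to\infty$ | $5/6$ | $1/2$ | $5/6$ |

The first two rows meet Theorem 2 with equality. The last row shows that HC does not dominate CC. It gives up advantage on very flat distributions to secure its guarantee on concentrated ones.

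## 6 Conclusion

In one-shot watermarking, knowing the language model is worth a factor of two in detection advantage in the worst case, and limiting the side information never raises this factor. The half-circle watermark achieves it with the same public randomness as the correlated channel. We leave open the exact ratio for odd $k$, within the margin of Theorem 3, and the finite-$k$ version of Proposition 2.

## Appendix A: Proofs of Theoretical Results

### A.1 Related Techniques

The coupling behind the lower bound of Theorem 1 is inverse-transform sampling, as in [3], with a public random shift. The rounding to $k$-types is systematic sampling [11]. The proof of Lemma 1 uses a pairwise version of the classical reverse martingale of the empirical distribution function [12], and Brumelle's workload identity for queues [13]. We derive what we need from each.

We also use the following form of the max-flow min-cut theorem. Suppose token $x$ is accepted exactly when $S\in T_x$, and write $T(A)=\bigcup_{x\in A}T_x$. Over the couplings of $Q$ and $P_S$,

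$$\min\Pr[S\notin T_X]=\max_{A\subseteq\mathcal X}\,\{Q(A)-P_S(T(A))\}.\tag{2}$$

Throughout, $c=\sum_xq_x^2=1-G(Q)$.

### A.2 Proof of Theorem 1 and Corollary 1

*Upper bounds.* The total variation in (1) is attained by some acceptance sets $T_x\subseteq\mathbb Z_k$. With $p=|T_x|/k$, token $x$ contributes at most $\min\{q_x,p\}-q_xp$. The function $q\mapsto\min\{q,p\}-qp$ is at most $q(1-q)$, and it is linear between consecutive multiples of $1/k$. Hence it is at most $\phi_k$, and $\Delta^\star\le G_k$. By concavity, $\phi_k(q)\le q(1-q)$ and $\phi_k(q)\le(1-1/k)q$. Summing over $x$ gives the last inequality.

*Types.* If $Q$ is a $k$-type, assign to each token $x$ its own $kq_x$ values of $S$ and accept exactly those. The advantage is $1-c$. So $\Delta^\star(Q)=G(Q)=G_k(Q)$.

*Envelope.* Divide the circle into half-open arcs $I_x$ of lengths $q_x$, and let $\theta$ be uniform on the circle. Let $k\tilde q_x$ be the number of points $\theta+s/k$, $s\in\mathbb Z_k$, that lie in $I_x$. Then $\tilde Q$ is a $k$-type, $k\tilde q_x\in\{\lfloor kq_x\rfloor,\lceil kq_x\rceil\}$, and $\mathbb E\tilde q_x=q_x$. Therefore

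$$\mathbb E\tilde Q=Q,\qquad \mathbb E\,G(\tilde Q)=G_k(Q).\tag{3}$$

By Jensen's inequality, every concave majorant of $\Delta^\star$ is at least $G_k$. Since $G_k$ is itself a concave majorant, it is the least one.

*Lower bound.* Consider the coupling

$$\pi_\theta(x,s)=\big|I_x\cap[\theta+\tfrac sk,\ \theta+\tfrac{s+1}k)\big|.$$

Put $p=1/k$ and $q=q_x$. The distance $u$ between the centers of these two arcs is uniform on $[0,\frac12]$. Their overlap is

$$O=\max\big\{0,\ p+q-1,\ \min\{p,q,\tfrac{p+q}2-u\}\big\}.$$

Since $pq\ge\max\{0,p+q-1\}$, we have $\Pr[O>z]=p+q-2z$ for $pq\le z<\min\{p,q\}$. Thus

$$\mathbb E(O-pq)_+=\int_{pq}^{\min\{p,q\}}(p+q-2z)\,dz=p(1-p)\,q(1-q).$$

Summing over $(x,s)$ gives $\mathbb E\,\mathsf{TV}(\pi_\theta,QP_S)=(1-1/k)G(Q)$. Some $\theta$ does at least this well.

*Tightness.* Let $Q$ be uniform on $t$ tokens with $\gcd(t,k)=1$. By convexity, (1) is maximized at a vertex $\pi$ of the transportation polytope. The entries of such a vertex are multiples of $1/(tk)$, so $\mathsf{TV}(\pi,QP_S)=1-|\operatorname{supp}\pi|/(tk)$.

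View the support as a bipartite graph on the $t$ tokens and $k$ keys. A component with $i$ tokens and $j$ keys has $i/t=j/k$, so the graph is connected. Hence $|\operatorname{supp}\pi|\ge t+k-1$, and $\Delta^\star(Q)\le(1-1/k)(1-1/t)$.

*Corollary 1.* A mixture of couplings is a coupling for the mixed token distribution, and the advantage is linear in $(\pi,Q)$. So $\Delta_g$ is concave. It is nonnegative, by the independent coupling. Let $\rho'$ be the minimum in the statement. By (3),

$$\Delta_g(Q)\ge\mathbb E\,\Delta_g(\tilde Q)\ge\rho'G_k(Q)\ge\rho'\Delta^\star(Q).$$

Thus $\rho(g)\ge\rho'$. The reverse inequality holds because $\Delta^\star=G$ on $k$-types. $\square$

### A.3 Proof of Lemma 1

The points $U_x$ are almost surely distinct. For $A\subseteq\mathcal X$, let $Q_A(J)$ be the mass that the tokens of $A$ place in the arc $J$. Define

$$W_A(u)=\sup_{0\le h<1}\{Q_A([u-h,u])-h\},\qquad D_A=\sup_{0\le h<1}\{Q_A([0,h])-h\}.$$

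By rotation and reflection invariance, $W_A(u)$ has the law of $D_A$ for each fixed $u$.

Letting the arc wind around the circle would not change the supremum, because a full turn adds $Q(A)-1\le0$. So $W_A$ is the workload of a periodic queue. It jumps up by $q_x$ at $U_x$ for $x\in A$, and otherwise decreases at unit speed while positive.

For $A=\mathcal X$ we have $W_{\mathcal X}=Z-\inf Z$, where $Z(u)=Q([0,u])-u$ is extended periodically. Consequently

$$V=\max_uW_{\mathcal X}(u)=\sup Z-\inf Z.\tag{4}$$

**Case 1: every $q_x\le1/2$.** During one period, $W_{\mathcal X}$ must descend from $V$ to $0$, and it descends only at unit speed. It therefore spends time at least $(V-\frac12)_+$ above $\frac12$. Taking expectations,

$$\mathbb E(V-\tfrac12)_+\le\Pr[D_{\mathcal X}>\tfrac12].$$

Let $H=\{x:U_x\in[0,\frac12]\}$ and $\sigma=2Q(H)-1$. Then $\sigma=\sum_x\pm q_x$ with independent fair signs, so $\mathbb E\,\sigma_+^2=c/2$. It suffices to prove

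$$\Pr[D_{\mathcal X}>\tfrac12\mid H]\le\sigma_+^2.\tag{5}$$

The inequality $Q([0,h])-h>\frac12$ forces $h<\frac12$. So only tokens of $H$ matter, and the event is impossible if $\sigma\le0$.

Fix $H$ with $\sigma>0$. For $x\in H$, put $y_x=2q_x\le1$ and $U'_x=2U_x$. The $U'_x$ are conditionally i.i.d. uniform on $[0,1]$. Define

$$M(u)=\sum_{x\in H}y_x\mathbf 1\{U'_x\le u\},\qquad N(u)=\sum_{\substack{x,x'\in H\\ x\ne x'}}y_xy_{x'}\mathbf 1\{U'_x\le u,\ U'_{x'}\le u\},$$

where the second sum is over ordered pairs. Then $M(1)=1+\sigma$, and $N(1)$ is a positive constant. The event in (5) says that $M(u)>1+u$ for some $u\in(0,1]$.

Given the points that lie in $(u,1]$, the remaining points are i.i.d. uniform on $[0,u]$. For $u'<u$, each pair of them lies in $[0,u']$ with probability $(u'/u)^2$. Hence $N(u)/u^2$ is a nonnegative martingale as $u$ decreases from $1$.

Suppose $M(u)=1+z$ with $z>u$. Then $0<z\le\sigma\le1$. Numbers in $[0,1]$ with sum $1+z$ have sum of squares at most $1+z^2$, so

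$$N(u)\ge(1+z)^2-1-z^2=2z.$$

Also,

$$N(1)-N(u)\le M(1)^2-M(u)^2=(\sigma-z)(2+\sigma+z).$$

Since $z(\sigma+z)\le2\sigma$, we have $z(2+\sigma+z)\le2(\sigma+z)$. Therefore

$$\frac{N(1)}{N(u)}\le1+\frac{(\sigma-z)(2+\sigma+z)}{2z}\le1+\frac{\sigma^2-z^2}{z^2}=\frac{\sigma^2}{z^2}\le\frac{\sigma^2}{u^2}.$$

So on the event in (5), the martingale reaches $N(1)/\sigma^2$ from its starting value $N(1)$. By Doob's maximal inequality this has probability at most $\sigma^2$, which proves (5).

**Case 2: some token, say token 1, has $q_1=1-\varepsilon>1/2$.** Let $R=\mathcal X\setminus\{1\}$. An arc that misses $U_1$ has mass below $\frac12$. An arc that contains $U_1$ splits there into two one-sided arcs. On each side, the largest excess of $Q_R$-mass over length has the law of $D_R$. Hence

$$\mathbb E(V-\tfrac12)_+\le\tfrac12-\varepsilon+\mu(R),\qquad\text{where }\ \mu(A)=2\,\mathbb E D_A.\tag{6}$$

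Let $c_A=\sum_{x\in A}q_x^2$. We claim that

$$\mu(A)\le\tfrac12\big(Q(A)^2+c_A\big)\quad\text{whenever }Q(A)\le\tfrac12.\tag{7}$$

The total change of $W_A^2$ over one period is zero, so

$$2\int_0^1W_A(u)\,du=\sum_{x\in A}\big(q_x^2+2q_xW_A(U_x-)\big).$$

Here $W_A(U_x-)=W_{A\setminus\{x\}}(U_x)$, which has the law of $D_{A\setminus\{x\}}$. Taking expectations gives

$$\mu(A)=c_A+\sum_{x\in A}q_x\,\mu(A\setminus\{x\}).$$

We induct on $|A|$, starting from $\mu(\emptyset)=0$. The induction hypothesis gives

$$\mu(A\setminus\{x\})\le(Q(A)-q_x)^2\le\tfrac12(Q(A)-q_x).$$

Thus $\mu(A)\le c_A+\frac12(Q(A)^2-c_A)$, which is (7). Substituting into (6),

$$\mathbb E(V-\tfrac12)_+\le\tfrac12\big((1-\varepsilon)^2+c_R\big)=\tfrac c2.$$

**Equality.** Let $Q=(1-\varepsilon,\varepsilon)$ with $\varepsilon\le\frac12$. Then $V=\max\{1-\varepsilon,1-u\}$, where the distance $u$ between the two points is uniform on $[0,\frac12]$. So $\mathbb E(V-\frac12)_+=\frac12-\varepsilon+\varepsilon^2=c/2$. $\square$

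### A.4 Proof of Theorem 2

For the first claim, by Corollary 1 it suffices to show $\Delta_{\mathsf{HC}}(Q)\ge G(Q)/2$ when $Q$ is a $k$-type. The acceptance sets are $T_x=\{B_x,\dots,B_x+d-1\}$. By (2),

$$\Delta_{\mathsf{HC}}(Q)=1-\frac dk-\mathbb E L,\qquad L=\max_{A\subseteq\mathcal X}\Big\{Q(A)-\frac{|T(A)|}k\Big\}.\tag{8}$$

*Generating the labels.* Let $U_1,\dots,U_m,\theta$ be independent and uniform on $[0,1)$. Define

$$r(u)=\frac{\lfloor ku+\theta\rfloor}k,\qquad B_x=k\,r(U_x)\bmod k.$$

For each fixed $\theta$, these labels are i.i.d. uniform, as required.

List the points of $\bigcup_x(U_x+\mathbb Z)$ in increasing order as $(u_n)_{n\in\mathbb Z}$, with $u_0<0\le u_1$. Let $C_0=0$, and let $C_n-C_{n-1}$ be the mass of the token at $u_n$. Since $Q$ is a $k$-type, every $C_n$ is a multiple of $1/k$. Set

$$a=\max_n(u_n-C_{n-1})=-\inf Z,\qquad b=\min_n(u_n-C_n)=-\sup Z.$$

By (4), $a-b=V$.

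*Bounding the cuts.* If $T(A)$ is empty or all of $\mathbb Z_k$, the corresponding term of $L$ is at most zero. Otherwise $T(A)$ is a single cyclic interval, because two separate intervals and their two gaps would need at least $2d+2>k$ points. Write it as $\{i,\dots,j+d-1\}$ with $i\le j$. The labels of the tokens of $A$ then lie in $\{i,\dots,j\}$.

Let $n$ and $n'$ be the first and last indices at which $k\,r(u_\cdot)$ lies in $[i,j]$. Then

$$Q(A)\le C_{n'}-C_{n-1},\qquad \frac{|T(A)|}k=\frac{j-i+d}k\ge r(u_{n'})-r(u_n)+\frac dk.$$

The map $r$ is nondecreasing and commutes with shifts by multiples of $1/k$. Hence

$$Q(A)-\frac{|T(A)|}k\le r(u_n-C_{n-1})-r(u_{n'}-C_{n'})-\frac dk\le r(a)-r(b)-\frac dk.$$

It follows that $L\le\big(r(a)-r(b)-d/k\big)_+$.

*Averaging over the shift.* Fix the $U_x$. Then $r(a)-r(b)$ takes only the values $\lfloor kV\rfloor/k$ and $\lceil kV\rceil/k$, and its mean over $\theta$ is $V$. The function $v\mapsto(v-d/k)_+$ is linear between consecutive multiples of $1/k$. Therefore

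$$\mathbb E_\theta L\le\Big(V-\frac dk\Big)_+\le\Big(V-\frac12\Big)_++\frac12-\frac dk.$$

By (8) and Lemma 1,

$$\Delta_{\mathsf{HC}}(Q)\ge\tfrac12-\mathbb E(V-\tfrac12)_+\ge\tfrac12(1-c)=\tfrac12G(Q).$$

*Positive perception.* Now let $Q$ be arbitrary. Take any scheme with perception level at most $\delta$, and pass its watermarked token through a maximal coupling from $\bar Q_B$ to $Q$. The result has zero perception, and the token changes with probability at most $\delta$. So

$$\Delta^\star(Q,\delta)\le\min\{1,\ \Delta^\star(Q)+\delta\}.$$

For the HC detector, let Alice first run Algorithm 1. Call the outcome *repairable* if the sampled token is rejected but some token of the vocabulary would be accepted. The probability that no token is accepted is $(1-d/k)^m\le(2/3)^m$.

On repairable outcomes, Alice substitutes an accepted token with a fixed probability. She takes this probability as large as possible while keeping the total substitution probability at most $\delta$. Then $\mathbb E\,\mathsf{TV}(\bar Q_B,Q)\le\delta$, and

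$$\Delta_{\mathsf{HC}}(Q,\delta)\ge\min\Big\{\Delta_{\mathsf{HC}}(Q)+\delta,\ 1-\frac dk-\Big(\frac23\Big)^m\Big\}\ge\min\Big\{\frac12\Delta^\star(Q,\delta),\ \frac12-\Big(\frac23\Big)^m\Big\}.$$

Since $\Delta^\star(Q,\delta)\le1$ and $(2/3)^m<\frac12$, the second claim follows. $\square$

### A.5 Proof of Theorem 3

For $x\ne y$, let $Q_{xy}$ put mass $d/k$ on $x$ and $1-d/k$ on $y$. This is a $k$-type, so $\Delta^\star(Q_{xy})=2\lfloor k^2/4\rfloor/k^2$.

Write $g_x=g(x,S,B)$. At zero perception Alice can output only $x$ or $y$, so

$$\Delta_g(Q_{xy})\le\mathbb E\big[\max\{g_x,g_y\}-\tfrac dk\,g_x-(1-\tfrac dk)\,g_y\big].$$

Adding the same bound for $Q_{yx}$ gives $\Delta_g(Q_{xy})+\Delta_g(Q_{yx})\le\mathbb E|g_x-g_y|$.

We now apply Plotkin's count, as in [4]. The function $\sum_{x<y}|g_x-g_y|$ is convex on $[0,1]^m$ and is at most $m^2/4$ at every vertex. Averaging over the $m(m-1)$ ordered pairs, some pair satisfies

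$$\Delta_g(Q_{xy})\le\frac m{4(m-1)}.$$

Dividing by $\Delta^\star(Q_{xy})$ proves both bounds. $\square$

### A.6 Proof of Proposition 1

Let $Q$ be a $k$-type supported on $j\ge2$ tokens. Every label used by these tokens has mass at least $1/k$. If $\ell$ distinct labels are used, the maximal coupling is therefore accepted with probability $\ell/k$. An unwatermarked token is accepted with probability $1/k$. For i.i.d. labels this gives

$$\Delta_{\mathsf{CC}}(Q)=(1-\tfrac1k)-(1-\tfrac1k)^j.$$

For $j=2$ this equals $(k-1)/k^2$, while $G(Q)\le2\lfloor k^2/4\rfloor/k^2$ with equality at $Q_{xy}$. For $j\ge3$, using $G(Q)\le1-1/k$,

$$\frac{\Delta_{\mathsf{CC}}(Q)}{G(Q)}\ge\frac{2k-1}{k^2}\ge\frac2{k+1}\ge\frac{k-1}{2\lfloor k^2/4\rfloor}.$$

Corollary 1 now gives the stated ratio.

For an arbitrary label distribution, $\Delta_{\mathsf{CC}}(Q_{xy})=\Pr[B_x\ne B_y]/k$. In any labeling, at most $m^2(1-1/k)$ ordered pairs have different labels. So some pair has $\Delta_{\mathsf{CC}}(Q_{xy})\le\frac m{m-1}\cdot\frac{k-1}{k^2}$. $\square$

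### A.7 Proof of Proposition 2

The bound $\min\{q,p\}-qp\le q(1-q)$ gives $\Delta^\star\le G$. Assigning each token its own interval of length $q_x$ gives equality. Let $u=t^{-1/(t-1)}$, so that $u^t=u/t$.

*Achievability.* Let $S$ determine a list that contains each token independently with probability $1-u$, and accept the listed tokens. By (2),

$$\Delta_g(Q)=\min_{A\subseteq\mathcal X}\{1-Q(A)+u-u^{|A|}\}.$$

We show that every term is at least $u(1-c)$. This is clear for $A=\emptyset$. Otherwise let $j=|A|$ and $a=Q(A)\le\min\{1,j/t\}$. Since $c\ge a^2/j$, it suffices to show

$$1-a+\frac{ua^2}j\ge u^j.$$

The left side decreases in $a$ on the allowed range, because $a/j\le\frac12$. So we need only check the largest allowed $a$.

- If $j\le t$, the value at $a=j/t$ is $(1-\frac jt)+\frac jt u^t$. This is at least $u^j$ by the weighted AM–GM inequality.
- If $j\ge t$, the value at $a=1$ is $u/j$. This is at least $u^j$ because $j^{-1/(j-1)}$ increases with $j$.

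*Converse.* Let $Q$ be uniform on a uniformly random $t$-subset $I$ of the vocabulary, so that $\Delta^\star(Q)=1-1/t$. The average advantage of any detector is at most

$$\mathbb E\Big[\max_{x\in I}g_x-\frac1m\sum_xg_x\Big].$$

For fixed $(S,B)$, the average over $I$ is convex in $(g_x)$, so we may assume $g_x\in\{0,1\}$. Let $v$ be the fraction of tokens with $g_x=0$. Sampling $t$ tokens with or without replacement differs by at most $\binom t2/m$ in total variation. The average over $I$ is therefore at most

$$v-v^t+\frac1m\binom t2\le u\Big(1-\frac1t\Big)+\frac{t(t-1)}{2m},$$

since $v-v^t$ is maximized at $v=u$. Dividing by $1-1/t$ completes the proof. $\square$

### A.8 Proof of Proposition 3

Given the past tokens and all the labels, $S_i$ is uniform. So the $i$-th token has law $Q_i$, which proves the first claim.

For a text independent of the side information given the labels, the number of accepted tokens is $\mathrm{Bin}(n,d/k)$. Hoeffding's inequality gives the second claim.

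For watermarked text, condition on everything drawn before step $i$. By Theorem 2, the $i$-th token is accepted with conditional probability at least $d/k+G_k(Q_i)/2$. On the stated event, the number of accepted tokens thus falls below the sum of these conditional probabilities by at least $\sqrt{(n/2)\ln(1/\beta)}$. Each martingale increment ranges over an interval of length one, so the Azuma–Hoeffding inequality bounds the probability of this by $\beta$. $\square$
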